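# The worst-case speed of the Adaptive Subspace method under the ordered importance property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Subspace (AdaSub) method of Staerk, Kateri and Ntzoufras searches for the best subset of $p$ variables by optimizing a selection criterion over small random subspaces. It converges under the ordered importance property (OIP), but its speed under this condition was left open. Let $s$ be the size of the best model, $q$ the initial search size, $K$ the learning rate, and $t_0=(p+K)/\min\{q,K\}$. We prove that under OIP the best model is found within $O_P(t_0\log(ep/q)\,\kappa^s)$ iterations, where
$$\kappa=\min_{x>2}x^{(x-1)/(x-2)}=7.977\ldots$$
This base is optimal. When $s\to\infty$, $p/q\to\infty$ and $\log t_0=O(s)$, an artificial criterion satisfying OIP requires $t_0\kappa^{s+o_P(s)}$ iterations for every tuning in that range. In the same regime we find the exponential rate under the minimal OIP as a function of the learning rate, except at $K/q=2^{s+o(s)}$, where the rate jumps. In particular, AdaSub with its recommended tuning needs $\kappa^{s+o_P(s)}$ iterations on a Gaussian regression problem, with the Extended BIC on models of restricted size.

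## 1 Introduction

Choosing the best subset of $p$ explanatory variables according to an information criterion is a hard combinatorial problem. The AdaSub method of Staerk et al. (2021) replaces it by a sequence of small problems. Each iteration samples a set of variables and computes the best model inside that set. Variables that have often been selected are sampled more often afterwards.

The main theorem of Staerk et al. (2021) states that AdaSub converges almost surely to the best model $S^*$ under the ordered importance property (OIP). This property asks for an ordering of $S^*$ in which each variable is selected whenever it is sampled together with its predecessors. The theorem gives no bound on the number of iterations. The authors obtain bounds in a best case, simulate a scenario called *minimal OIP* that they regard as the worst case, and ask for more general results on the speed of convergence.

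We determine the exponential order of the worst case. The number of iterations is always at most nearly linear in $p$. As a function of $s=|S^*|$ it can grow like $(7.977\ldots)^s$, and no faster. The lower bound holds whenever $q=o(p)$ and the natural time scale of the algorithm is at most exponential in $s$. In that regime the minimal OIP is a worst case if $K/q$ is subexponential in $s$, and it is not a worst case if $K/q$ grows exponentially.

Section 2 reviews related work and Section 3 recalls the algorithm. The results are stated and explained in Section 4, and a regression example follows in Section 5. Section 6 contains a discussion. The proofs are in the appendix.

## 2 Background and motivation

The best case treated by Staerk et al. (2021) is their finite-sample partial faithfulness property, under which each variable of $S^*$ is selected whenever it is sampled. The variables of $S^*$ then evolve independently, and the waiting times are sums of geometric random variables. Under OIP they interact, and this argument is no longer available. Later work has carried the adaptation scheme over to boosting (Staerk and Mayr, 2021) and to posterior sampling (Staerk et al., 2024). We know of no earlier bound that describes the growth in $s$ of the running time of AdaSub under OIP.

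The closest result for another method is due to Sutera et al. (2018). Their "chaining" scenario is a population analogue of the minimal OIP. For $s\ll q$, uniformly sampled subspaces of size $q$ need about $(p/q)^s$ iterations in that scenario, while a method that retains every variable found needs about $sp/q$. The minimal OIP also resembles the LeadingOnes benchmark, which several estimation-of-distribution algorithms solve in polynomial time (e.g. Doerr and Krejca, 2020). These results might suggest that AdaSub is polynomial under OIP.

Exponential waiting times are known for combinatorial Thompson sampling (Wang and Chen, 2018), which underlies the variable selection method of Liu and Ročková (2023). In the example of Wang and Chen, many unexplored arms must receive favourable samples simultaneously. The mechanism here is different. AdaSub keeps omitting variables that it has already found, and each omission counts against all later variables in the ordering.

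Two classical ideas guide the analysis. One is the weighted Hardy inequality for the averaging operator. The other is that the speed of a nonlinear front can be determined by its linearization (Kolmogorov et al., 1937). The estimates needed for AdaSub are proved directly.

## 3 The Adaptive Subspace (AdaSub) method

### 3.1 Notation and assumptions

Write $[l]=\{1,\dots,l\}$, with $[0]=\emptyset$. Let $\mathcal M$ consist of the subsets of $[p]$ up to some maximal size, and let $C:\mathcal M\to\mathbb R$ be a selection criterion. For $V\subseteq[p]$, let $f_C(V)$ be the maximizer of $C$ among the models contained in $V$. As in Staerk et al. (2021), it is assumed to be unique. Put $S^*=f_C([p])$ and $s=|S^*|\ge1$. Then $f_C(V)=S^*$ if and only if $S^*\subseteq V$.

**Definition 3.1** (Staerk et al., 2021). The criterion satisfies *OIP* if the variables can be labelled so that $S^*=[s]$ and, for all $l\le s$ and $V\subseteq[p]$,
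$$[l]\subseteq V\ \Longrightarrow\ l\in f_C(V).\tag{3.1}$$
It satisfies the *minimal OIP* if (3.1) holds as an equivalence.

We always use this labelling, which is not known to the algorithm. We also write $\ell(V)=\max\{l\le s:[l]\subseteq V\}$.

### 3.2 The algorithm

Fix $q\in(0,p)$ and $K>0$. In iteration $t\ge1$, AdaSub puts each $j\in[p]$ into a set $V^{(t)}$ independently with probability $r_j(t-1)$ and computes $S^{(t)}=f_C(V^{(t)})$. Here
$$r_j(t)=\frac{q+K\,\#\{i\le t:j\in S^{(i)}\}}{p+K\,\#\{i\le t:j\in V^{(i)}\}}.$$
A variable is *included* if it lies in $V^{(t)}$ and *omitted* otherwise. An included variable is *selected* if it lies in $S^{(t)}$ and *rejected* otherwise.

The method returns either the best model seen or the variables whose probabilities exceed a fixed threshold $\rho\in(0,1)$. Accordingly, we study
$$T_{\rm b}=\min\{t:S^{(t)}=S^*\},\qquad T_\rho=\min\{t:r_j(t)>\rho\text{ for all }j\in S^*\}.$$
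The natural unit of time is $t_0=(p+K)/\min\{q,K\}$. It is of order $p/q$ when $q\le K\le p$.

## 4 Speed of convergence of AdaSub

For $c\ge1$, put
$$\psi(c)=\log(1+c)-\frac{c(c-1)}{c+1}.$$
Since $\psi'(c)=-(c-1)(c+2)/(c+1)^2$, this function decreases from $\log2$ to $-\infty$. For $0\le\zeta<\log2$, let $c_\zeta>1$ solve $\psi(c_\zeta)=\zeta$, and define
$$\sigma(\zeta)=\frac{c_\zeta^2}{1+c_\zeta},\qquad\theta_\zeta=1-\frac1{c_\zeta},\qquad\text{so that}\qquad\theta_\zeta\,\sigma(\zeta)=\log(1+c_\zeta)-\zeta.\tag{4.1}$$
The derivative of $\frac c{c-1}\log(1+c)$ is $-\psi(c)/(c-1)^2$. Hence $e^{\sigma(0)}$ is the constant $\kappa=7.977\ldots$ of the abstract. Numerically, $c_0\approx2.81$ and $\theta_0\approx0.645$.

The first result holds for all values of the parameters.

**Theorem 4.1.** *There is an absolute constant $L$ with the following property. If $C$ satisfies OIP, $x\ge1$ and $T=x\,t_0\log(ep/q)\,\kappa^s$, then*
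$$P(T_{\rm b}>T)\le Lx^{-\theta_0},\qquad P(T_\rho>T)\le\frac L{1-\rho}\,x^{-\theta_0}.$$

The other results concern sequences of problems and tuning parameters with
$$s\to\infty,\qquad p/q\to\infty,\qquad\log t_0=O(s).\tag{4.2}$$

**Theorem 4.2.** *For every sufficiently large $s$ and every $p\ge s$ there is a criterion satisfying OIP with $|S^*|=s$, not depending on $q$ or $K$, such that the following holds. Under (4.2), both $T_{\rm b}$ and $T_\rho$ equal $t_0\,\kappa^{s+o_P(s)}$.*

Thus no tuning in the range (4.2) improves Theorem 4.1 by an exponential factor. The criterion in Theorem 4.2 is constructed for this purpose. The next theorem covers every criterion with the minimal OIP.

**Theorem 4.3.** *Assume the minimal OIP and (4.2), and let $s^{-1}\log\max\{1,K/q\}\to\zeta$.*

*(a) If $\zeta<\log2$, then both $T_{\rm b}$ and $T_\rho$ equal $t_0\exp\{\sigma(\zeta)s+o_P(s)\}$. For $\zeta=0$ this is $t_0\,\kappa^{s+o_P(s)}$.*

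*(b) If $\zeta>\log2$, then $t_0\le T_{\rm b}\le T_\rho\le\lceil s^8t_0\rceil$ with probability tending to one.*

As $\zeta$ increases to $\log2$, the rate $\sigma(\zeta)$ decreases to $1/2$. The running time therefore drops by a factor of about $e^{s/2}$ when $K/q$ passes $2^s$.

**Corollary 4.4.** *Under the minimal OIP and (4.2), $T_{\rm b}\ge2^{s-o_P(s)}$. If also $\log(p/q)=o(s)$ and $K=q(2+\varepsilon)^s$ with $\varepsilon>0$ fixed, then $T_{\rm b}=(2+\varepsilon)^{s+o_P(s)}$.*

We explain informally where $\kappa$ comes from. Let $U_l(t)$ be the probability that some variable of $[l]$ is omitted at time $t$. Under the minimal OIP, variable $l$ is rejected exactly when it is included and a predecessor is omitted. While the $U_l$ are small, this gives
$$U_l(t)\approx U_{l-1}(t)+\frac1t\int_0^tU_{l-1}(v)\,dv.$$
Each level multiplies a profile $t^{-\theta}$ by $1+c$, where $c=1/(1-\theta)$. The same effect is obtained by stretching time by the factor $(1+c)^{1/\theta}$, and the minimum of this factor over $\theta$ is $\kappa$.

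The approximation fails for variables that are still rarely included. For the upper bound we construct a potential which shows that the actual process loses at most the factor $1+c$ per level, up to an additive term (Lemma A.2). For the lower bound we show that, after an initial phase, either the linear growth takes place or many rejections have already accumulated (Lemma A.3 and Proposition A.5).

**Remark 4.5.** Staerk et al. (2021) also prove convergence under a formally weaker condition OIP′. Put $\mathcal N_{-1}=\emptyset$, and let $\mathcal N_i$ contain the variables that are selected from no $V\supseteq[i]$ disjoint from $\mathcal N_{i-1}$. OIP′ requires (3.1) only for $V$ disjoint from $\mathcal N_{l-1}$.

Deleting unselected variables does not change $f_C$. Induction on $i$ therefore gives $\mathcal N_i\cap S^*=\emptyset$ and $f_C(V)=f_C(V\setminus\mathcal N_i)$ for all $V\supseteq[i]$. So OIP′ is equivalent to OIP, and Theorem 4.1 covers it too.

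## 5 A regression example

Let $\xi_0,\dots,\xi_s,X_{s+1},\dots,X_p$ be independent standard normal variables. Put $X_j=\xi_{j-1}-\xi_j$ for $j\le s$, and $Y=\xi_0$. This is the linear model
$$Y=\sum_{j=1}^s\Big(1-\frac j{s+1}\Big)X_j+\epsilon.$$
The error $\epsilon$ is the mean of $\xi_0,\dots,\xi_s$ and is independent of the covariates. Given $n$ independent observations, consider the negative Extended BIC of Chen and Chen (2008),
$$C(S)=-n\log({\rm RSS}_S/n)-\lambda|S|,\qquad\lambda=\log n+2\log p.$$
Here ${\rm RSS}_S$ is the residual sum of squares of model $S$ with an intercept.

**Proposition 5.1.** *Let $\mathcal M=\{S:|S|\le d\}$, where $s\le d\le n/\lambda$, and suppose that $s^2\lambda/n\to0$. With probability tending to one, $S^*=[s]$ and the minimal OIP holds.*

For example, take $n=s^3$, $p=s^4$ and the recommended tuning $K=n$, $q=10$. With probability tending to one, the criterion identifies the true model and the convergence theorem of Staerk et al. (2021) applies. By Theorem 4.3, AdaSub nevertheless needs $\kappa^{s+o_P(s)}$ iterations to visit that model once.

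## 6 Discussion

The exponential cost comes from the update rule of AdaSub. OIP itself allows a fast search by the retention idea of Sutera et al. (2018). Partition $[p]$ into $\lceil p/q\rceil$ blocks of size at most $\lceil q\rceil$, start from $S=\emptyset$, and replace $S$ by $f_C(S\cup W)$ as $W$ cycles through the blocks. By (3.1), $S$ contains $[l]$ from the end of the $l$-th cycle onwards. Hence $s\lceil p/q\rceil$ sub-problems suffice.

Our lower bounds are asymptotic worst-case statements, and they are compatible with the good performance reported for small $s$. Theorem 4.1 controls quantiles of the running time and does not bound its mean. We have not determined the subexponential factors or the behaviour at $\zeta=\log2$. It also remains open whether Theorem 4.2 can be realized by an information criterion when $K/q$ grows exponentially.

## A Appendix

### A.1 Preliminaries

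Put $a=q/K$ and $b=(p-q)/K$. Let $A_l(t)$ be $a$ plus the number of selections of $l$ up to time $t$, and let $B_l(t)$ be $b$ plus the number of its rejections. With $Z_l=A_l+B_l$ we have $r_l=A_l/Z_l$. Define
$$u_l=1-r_l=\frac{B_l}{Z_l},\qquad\pi_l=\prod_{j\le l}r_j,\qquad\Sigma_l=\sum_{j\le l}B_j.$$
Non-integer time arguments are rounded down. Let $\mathcal F_t$ be the history up to time $t$, and let $\tau_l$ be the time of the first selection of $l$. Note that
$$t_0\ge\max\{a+b,\ 1+b,\ (1+b)/a\},\qquad Z_l(t)\le t+t_0.$$
We write "w.h.p." for "with probability tending to one". Terms $o(s)$ are deterministic and uniform in $l$.

The following inequalities are of a standard type (cf. Freedman, 1973).

**Lemma A.1.** *Let $I_1,I_2,\dots$ be indicators adapted to a filtration, with conditional expectations $P_1,P_2,\dots$ given the past. Let $0<\eta\le1$ and $h>0$. Each of the inequalities*
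$$\sum_{i\le t}I_i\ge(1-\eta)\sum_{i\le t}P_i-h,\qquad\sum_{i\le t}I_i\le(1+\eta)\sum_{i\le t}P_i+h$$
*holds simultaneously for all $t$ with probability at least $1-e^{-\eta h}$.*

*Proof.* We have $e^{\pm\eta}-1\le\pm\eta+\eta^2$. Hence $\exp\{\pm\eta\sum I_i-(\pm\eta+\eta^2)\sum P_i\}$ is a supermartingale. Apply the maximal inequality. ∎

### A.2 Proof of Theorem 4.1

**Lemma A.2.** *For each $c>1$ there is a constant $L_c$ with the following property. Assume OIP, and fix $l\le s$ and a time $t'$. Let $N_0\ge\max\{1,Z_l(t')\}$ be $\mathcal F_{t'}$-measurable, and put*
$$M_j=E\Big[\sum_{t>t'}(N_0+t-t')^{-1/c}\,1\{[j]\not\subseteq V^{(t)}\}\ \Big|\ \mathcal F_{t'}\Big].$$
*Then $M_l\le(1+c)M_{l-1}+L_cN_0^{-1/c}\,\Gamma$, where, with all counts evaluated at $t'$,*
$$\Gamma=(1+B_l)\big(1+1/A_l+\log(Z_l/A_l)\big)+N_0-Z_l.$$

*Proof.* We condition on $\mathcal F_{t'}$ and drop the index $l$. At time $t\ge t'$, let $N=N_0+t-t'$ and $Q=N-Z\ge0$. Thus $Q$ increases by one exactly when $l$ is omitted. Put $\alpha=(c+1)/2$ and
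$$H(A,B)=\sum_{k\ge0}\Big(\frac1{A+k}-\frac1{A+B+k}\Big),\qquad G=B\,H(A,B),$$
$$\Phi=N^{-1/c}\Big(cB+\alpha G+\frac{Q^2}{2N}\Big).$$
Comparison with an integral gives
$$0\le H(A,B)\le H(A,B+1)=H(A,B)+1/Z\le1/A+\log(Z/A).\tag{A.1}$$
In particular, $\Phi(t')=O(N_0^{-1/c}\Gamma)$. Implied constants in this proof depend only on $c$.

Condition on $\mathcal F_t$ and on $V^{(t+1)}\setminus\{l\}$. Let $\chi=1$ if $l$ would be rejected when included, and $\chi=0$ otherwise. Write $\Delta$ for the change in iteration $t+1$.

If $\chi=0$, then $E\Delta B=0$ and $E\Delta G=-rB(1/A-1/Z)=-u^2$.

If $\chi=1$, then $E\Delta B=r$. By (A.1) and $r\log(1/r)\le u$,
$$E\Delta G=r\{H(A,B+1)+u\}\le1/Z+2u-u^2.$$
Since $cr+2\alpha u=c+u$, in both cases
$$E\Delta(cB+\alpha G)\le-\alpha u^2+\chi(c+u)+\alpha/Z.$$
Also $E\Delta Q^2=u(2Q+1)$.

Put $w=(N+1)^{-1/c}$ and $y=Q/(N+1)$. By convexity, $N^{-1/c}$ decreases by at least $w/(c(N+1))$ in this step, and $N^{-1-1/c}$ decreases by at least $(1+1/c)w/(N+1)^2$. Using $B/(N+1)=u\{1-y-1/(N+1)\}$, we obtain
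$$\frac{E\Delta\Phi}w\le c\chi-u(1-\chi)+\Big(2uy-\alpha u^2-\frac\alpha cy^2\Big)+\frac\alpha Z+\frac3{2(N+1)}.$$
The bracket is at most $-\delta y^2$, where $\delta=\alpha/c-1/\alpha$. This is positive because $\alpha^2>c$. Hence
$$E\Delta\Phi+wu(1-\chi)\le cw\chi+w\Big(\frac{\alpha+2}Z-\delta y^2\Big).\tag{A.2}$$

If $Z\ge(N+1)/4$, the last term is $O((N+1)^{-1-1/c})$. These terms sum to $O(N_0^{-1/c})$.

Otherwise $y\ge1/4$, and the last term is positive only if $Z<z_c:=16(\alpha+2)/\delta$. Now $1/Z=r/A$, and $Z$ increases by one with probability $r$. Therefore
$$E\sum_{t\ge t'}\frac{1\{Z<z_c\}}Z\le\frac{z_c+1}{A(t')}.$$

Sum (A.2) over $t$ and use $\Phi\ge0$. This gives
$$E\sum wu(1-\chi)\le c\,E\sum w\chi+O(N_0^{-1/c}\Gamma).$$
By OIP, $\chi=0$ whenever $[l-1]\subseteq V^{(t+1)}$. So $E\sum w\chi\le M_{l-1}$ and $M_l\le M_{l-1}+E\sum wu(1-\chi)$. ∎

*Proof of Theorem 4.1.* Apply Lemma A.2 with $c=c_0$, $t'=0$ and $N_0=t_0\log(ep/q)$. Then $\Gamma\le3N_0$ and $M_0=0$. Since $1+c_0=\kappa^{\theta_0}$, induction on $l$ gives
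$$M_s=O\big((N_0\kappa^s)^{\theta_0}\big).$$
As $T\ge\kappa N_0$, the weights of the iterations $t\le T$ sum to at least $T^{\theta_0}/4$. If $T_{\rm b}>T$, all these iterations have $[s]\not\subseteq V^{(t)}$, and Markov's inequality gives the first bound.

For the second bound, replace each indicator in $M_s$ by its conditional expectation $1-\pi_s(t-1)$. On $\{T_\rho>T\}$ this is at least $1-\rho$ for all $t\le T$. ∎

### A.3 Two auxiliary lemmas

In Sections A.3–A.6 we assume (4.2) and take $s$ large. Put
$$m=\lceil\sqrt s\rceil,\qquad R=\sqrt{\log s},\qquad t_*=\Big\lceil R\,\frac{p+K}q\Big\rceil,\qquad t_1=\lceil s^8t_0\rceil,\qquad\bar t=t_0e^{3s}.$$
Call $l$ the *first gap* of iteration $t$ if $[l-1]\subseteq V^{(t)}$ and $l\notin V^{(t)}$.

**Lemma A.3.** *Under OIP, the following hold w.h.p. for all $l\le s$ and all integers $t\le\bar t$.*

*(a) $B_l(t\wedge\tau_l)\le b+2s^4+2at/s^4$.*

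*(b) At most $s^3B_l(t)$ iterations in $(\tau_l,t]$ have first gap $l$.*

*(c) If $t\ge t_1$ and $\Sigma_l(t)\le t/s^4$, then $A_l(t)\ge(1-2/s)t$ and $r_l(t)\ge1-3/s$.*

*Proof.* Before $\tau_l$, once $B_l\ge s^4$, the inclusion probability of $l$ is at most $a/s^4$. Lemma A.1 with $\eta=1$ and $h=s$ gives (a).

Consider the quantities
$$\frac{1\{l\text{ is the first gap of iteration }t+1\}}{B_l(t)}.$$
Let $\Lambda_l$ be their sum over $\tau_l\le t<\bar t$, and $\Lambda_l'$ their sum over $t<\tau_l$. Since $u_l/B_l=r_l/A_l$, each has the same conditional expectation as $1\{[l]\subseteq V^{(t+1)}\}/A_l(t)$. Every iteration with $[l]\subseteq V^{(t+1)}$ increases $A_l$ by one. Thus
$$E\Lambda_l\le1+\log\bar t=O(s),\qquad E\Lambda_l'\le1/a.\tag{A.3}$$
So w.h.p. $\sum_l\Lambda_l\le s^3$ and $\sum_l\Lambda_l'\le s^2/a$. Since $B_l$ is nondecreasing, (b) follows.

By (a) and (b), the number of iterations up to $t\ge t_1$ with a first gap in $[l]$ is at most
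$$s^3\Sigma_l(t)+\frac{s^2}a\Big(b+2s^4+\frac{2at}{s^4}\Big)\le s^3\Sigma_l(t)+\frac{4t}{s^2}.$$
In case (c) this is at most $2t/s$. All other iterations select $l$, and $Z_l(t)\le(1+1/s)t$. ∎

To treat Theorems 4.2 and 4.3 together, we use the condition
$$\text{OIP holds, and (3.1) is an equivalence for }l\le m\text{ and for }5m<l\le s.\tag{A.4}$$
Under (A.4), $T_{\rm b}=\tau_s$. Moreover $T_{\rm b}\le T_\rho$ as soon as $q/p\le\rho$.

**Lemma A.4.** *Assume (A.4), and let $h_s=\lceil R^{1/4}\rceil$. W.h.p. $\tau_m>t_*$, all but $o(s)$ of the variables $5m<l\le s$ satisfy $B_l(t_*)\ge b+h_s$, and*
$$\Sigma_{6m}(t_*)\ge m(1+b)/2\ge t_0\min\{1,q/K\}.\tag{A.5}$$

*Proof.* Generate the inclusions from independent uniform random variables. For each $l$, define a shadow process from the same uniforms by treating every inclusion as a rejection. The shadows are independent. The inclusions of $l$ agree with those of its shadow up to and including time $\tau_l$. The successive waiting times of a shadow are independent and geometric, with means $(p+jK)/q$ for $j=0,1,\dots$

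For even $l\le m$, consider the event that shadow $l$ is first included strictly before shadow $l-1$ and that its second waiting time exceeds $t_*$. These events are independent, and each has probability at least $e^{-2R}/3$. Since $me^{-2R}\to\infty$, w.h.p. one of them occurs. The first inclusion of that variable $l$ is a rejection, so $\tau_m\ge\tau_l>t_*$.

On $\{\tau_m>t_*\}$, the variables $5m<l\le s$ agree with their shadows up to time $t_*$. By Markov's inequality, a shadow has fewer than $h_s$ inclusions by then with probability at most $h_s^2/R=o(1)$. A second application of Markov's inequality shows that w.h.p. this happens for only $o(s)$ variables, and for at most half of those in $(5m,6m]$. Finally,
$$1+b\ge\frac{p+K}{2K}=\frac{t_0}2\min\{1,q/K\}.\qquad∎$$

### A.4 The lower bound

**Proposition A.5.** *Assume (A.4), and let $0\le\zeta<\log2$. Suppose that $\Sigma_{6m}(t_*)\ge t_0e^{-\zeta s-o(s)}$ w.h.p. Then $T_{\rm b}\ge t_0\exp\{\sigma(\zeta)s-o_P(s)\}$.*

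*Proof.* Fix $c\in(1,c_\zeta)$ and put $\sigma=c^2/(1+c)$. Choose $g$ with $\zeta<\log g<\psi(c)$, so that $1<g<2$. Choose $\varepsilon>0$ with $(1-\varepsilon)\log g>\zeta$. Consider the polynomials
$$\mathcal L_k(x)=\sum_{j=0}^k\binom kj\frac{x^j}{j!}.$$
By Stirling's formula, the term $j=\lfloor kc/(1+c)\rfloor$ of $\mathcal L_k(\sigma k)$ equals
$$\exp\Big\{k\Big(\log(1+c)+\frac c{1+c}\Big)+o(k)\Big\}=e^{k(\sigma+\psi(c))+o(k)}.$$
We can therefore fix $k$ such that $\mathcal L_k(\sigma k)\ge2g^ke^{\sigma k}$.

We work on the events of Lemmas A.3 and A.4. Since $u_j(t)\ge B_j(t)/(t+t_0)$,
$$1-\pi_l(t)\ge1-\exp\{-\Sigma_l(t)/(t+t_0)\}.\tag{A.6}$$

*Step 1: growth of the rejection counts.* A variable $l>5m$ is rejected with conditional probability $r_l(1-\pi_{l-1})$. By Lemma A.1, w.h.p., for all $5m<l\le s$ and all integers $v$,
$$B_l(v)\ge(1-s^{-1/8})\sum_{w<v}r_l(w)(1-\pi_{l-1}(w))-s^{1/4}.\tag{A.7}$$
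Let $6m\le i\le s-k$, $t\ge t_1$ and $t'=e^{\sigma k}t\le\bar t$. We claim that
$$\frac{\Sigma_{i+k}(t')}{t'}\ge\min\Big\{g^k\frac{\Sigma_i(t)}t,\ e^{-\sigma k}s^{-4}\Big\}.\tag{A.8}$$

We may assume $\Sigma_{i+k}(t')\le t/s^4$. For $i<l\le i+k$ and integers $w\in[t,t']$, Lemma A.3(c) and (A.6) then give
$$r_l(w)(1-\pi_{l-1}(w))\ge(1-o(1))\,\Sigma_{l-1}(w)/w.$$
By (A.5), $s^{1/4}=o(\Sigma_{l-1}(t))$. Replacing the sum over $t\le w<v$ by an integral costs at most $2\Sigma_{l-1}(v)/t$. Hence (A.7) yields, uniformly for real $v\in[t,t']$,
$$\Sigma_l(v)\ge(1-o(1))\Big(\Sigma_{l-1}(v)+\int_t^v\Sigma_{l-1}(w)\,\frac{dw}w\Big).$$
Iterate this $k$ times, starting from $\Sigma_i(v)\ge\Sigma_i(t)$. The result is $\Sigma_{i+k}(t')\ge(1-o(1))\mathcal L_k(\sigma k)\Sigma_i(t)$, which proves (A.8).

For $0\le j\le J=\lfloor(1-\varepsilon)s/k\rfloor$, put
$$i_j=6m+jk,\qquad v_j=t_1e^{\sigma kj},\qquad\beta_j=\min\Big\{g^{kj}\frac{\Sigma_{6m}(t_*)}{t_1},\ e^{-\sigma k}s^{-4}\Big\}.$$
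Then $v_J\le\bar t$, and $\beta_J=e^{-\sigma k}s^{-4}$ w.h.p. by the choice of $\varepsilon$. By (A.8) and induction, $\Sigma_{i_j}(v_j)\ge\beta_jv_j$. With $\delta=e^{-\sigma k}/4$, inequality (A.6) gives
$$1-\pi_{i_j}(v)\ge\delta\beta_j\qquad(v_j\le v\le e^{\sigma k}v_j).\tag{A.9}$$
For $j=0$ this also holds for $t_*\le v\le t_1$.

*Step 2: passing from one variable to the next.* Define
$$\phi_l(t)=\min_{t_*\le v\le t}(1-\pi_l(v)),$$
which is nondecreasing in $l$. Put $\eta=\max\{h_s^{-1/3},a/b\}$, so that $\eta\to0$. Call $l\in(5m,s]$ *good* if $B_l(t_*)\ge b+h_s$ and, for all integers $t\ge t_*$,
$$B_l(t)-B_l(t_*)\ge(1-\eta)\sum_{v=t_*}^{t-1}1\{l\in V^{(v+1)}\}(1-\pi_{l-1}(v))-\eta h_s.$$
Apply Lemma A.1, revealing the inclusion of $l$ first in each iteration. The last requirement fails with probability at most $e^{-\eta^2h_s}=o(1)$. So w.h.p. all but $o(s)$ variables in $(5m,s]$ are good.

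Let $l$ be good and write $\phi=\phi_{l-1}(t)$. Since $Z_l(t_*)=a+B_l(t_*)$ and $\eta b\ge a$,
$$B_l(t)\ge(1-\eta)\phi Z_l(t)+\eta B_l(t_*)-a-\eta h_s\ge(1-\eta)\phi Z_l(t).$$
The same bound applies at all earlier times from $t_*$ on. Therefore
$$1-\phi_l(t)\le(1-\phi)\big(1-(1-\eta)\phi\big).\tag{A.10}$$
As $g<2$, it follows that $\phi_l(t)\ge\min\{g\phi_{l-1}(t),s^{-4}\}$ for good $l$.

*Step 3: conclusion.* Let $d_j$ be the number of variables in $(6m,i_j]$ that are not good. We show by induction that
$$\phi_{i_j}(v_j)\ge\delta g^{-d_j}\beta_j.$$
The case $j=0$ was noted after (A.9). Given the bound for $j$, (A.9) extends it to $\phi_{i_j}(v_{j+1})$. Applying Step 2 to the next $k$ variables gives the bound for $j+1$. In particular, $\phi_{i_J}(v_J)\ge e^{-o(s)}$.

At least $\varepsilon s-o(s)$ good variables remain. We follow their effect on $\phi_l(v_J)$ using (A.10). While $\phi\le1/2$, each multiplies $\phi$ by at least $4/3$. After that, each multiplies $1-\phi$ by at most $2/3$. Thus $o(s)$ of them suffice to reach $1-\phi\le\eta$, and each further one multiplies $1-\phi$ by at most $2\eta$. Hence, w.h.p.,
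$$\pi_s(t)\le(2\eta)^{\varepsilon s/2}\qquad(t_*\le t\le v_J).$$
The probability that some $t\le v_J$ has both $\pi_s(t)\le(2\eta)^{\varepsilon s/2}$ and $[s]\subseteq V^{(t+1)}$ is at most $(v_J+1)(2\eta)^{\varepsilon s/2}$. This tends to zero because $\log v_J=O(s)$.

Since $T_{\rm b}\ge\tau_m>t_*$, we conclude that w.h.p.
$$T_{\rm b}>v_J=t_0e^{(1-\varepsilon)\sigma s+o(s)}.$$
Let $\varepsilon\downarrow0$ and then $c\uparrow c_\zeta$. ∎

### A.5 Proofs of Theorem 4.3 and Corollary 4.4

The lower bound in Theorem 4.3(a) follows from (A.5) and Proposition A.5. The lower bound in (b) follows from $T_{\rm b}>t_*$. For $\zeta=0$, the upper bound is Theorem 4.1.

It remains to prove the upper bounds for $\zeta>0$. In this case $a=e^{-\zeta s+o(s)}$, $t_0=(p+K)/q$ and $at_0\ge1+b$. Steps 1–3 show that w.h.p.
$$\Sigma_l(t_1)\le e^{o(s)}\,2^l\,a\,t_1\qquad(l\le s).\tag{A.11}$$

*Step 1: the first $m$ variables.* Lemma A.3(a) gives $B_l(t_1\wedge\tau_l)\le B^\circ:=s^5at_0$ for all $l\le s$. A rejection of $l$ after $\tau_l$ occurs in an iteration with a first gap $j<l$, and $\tau_j\le\tau_l$. By Lemma A.3(b),
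$$B_l(t_1)\le B^\circ+s^3\Sigma_{l-1}(t_1).$$
Consequently $\Sigma_m(t_1)\le(1+s^3)^mB^\circ=e^{o(s)}at_0$.

*Step 2: separation of the first selections.* W.h.p., for all $m\le l<s$ we have $r_{l+1}(t)\le(s+1)/t_0$ whenever $t_*\le t<\tau_{l+1}$. If $K\le sp$, this follows from $r_{l+1}(t)\le q/p$. If $K>sp$, then w.h.p. every variable in $[s]$ is included by time $t_*$. A variable that has been included but never selected has inclusion probability at most $1/t_0$.

On $\{\tau_m>t_*\}$, all iterations containing $[l]$ occur after $t_*$. The probability that one of the first $t_0/s^3$ of them includes $l+1$ is at most $(s+1)/s^3$. A union bound gives, w.h.p.,
$$Z_j(\tau_{l+1})\ge t_0/s^3\qquad(j\le l,\ m\le l<s).\tag{A.12}$$

*Step 3: doubling.* For $m\le l<s$, let $\bar U_l$ be the maximum of $\sum_{j\le l}u_j(t)$ over $\tau_{l+1}\le t\le t_1$, or zero if this range is empty. By Step 1 and (A.12), $\bar U_m\le e^{o(s)}a$.

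For $l>m$, apply Lemma A.1 to the rejections after $\tau_l$, revealing the inclusion of $l$ first, with $\eta=1/s$ and $h=s^2$. Since $1-\pi_{l-1}\le\sum_{j<l}u_j$, w.h.p.
$$B_l(t)\le B^\circ+s^2+(1+1/s)\,\bar U_{l-1}Z_l(t)\qquad(t\le t_1,\ m<l\le s).\tag{A.13}$$
Together with (A.12), this gives $\bar U_l\le(2+1/s)\bar U_{l-1}+2s^8a$. So $\bar U_l\le e^{o(s)}2^la$, and (A.13) implies (A.11).

*Step 4: conclusion.* If $\zeta>\log2$, then (A.11) gives $\Sigma_s(t_1)\le t_1/s^4$. Lemma A.3(c) yields $T_\rho\le t_1$, which proves (b).

Let $\zeta<\log2$, $c=c_\zeta$ and $\theta=\theta_\zeta$. Condition on a history up to $t_1$ that satisfies (A.11) and the bounds of Lemma A.3 at $t_1$. Apply Lemma A.2 with $t'=t_1$, choosing $N_0$ separately for each $l$.

- If $\Sigma_l(t_1)\le t_1/s^4$, take $N_0=Z_l(t_1)$. By Lemma A.3(c), $\Gamma\le3(1+\Sigma_l(t_1))$.
- Otherwise take $N_0=t_1+t_0$. Either $A_l(t_1)\ge1$ or $B_l(t_1)\le B^\circ$, so $(1+B_l)/A_l=O(t_1)$. Also $\log(Z_l/A_l)=O(s)$. Thus $\Gamma=O(st_1)=O(s^5\Sigma_l(t_1))$.

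In both cases $N_0=(1+O(1/s))t_1$ and $\Gamma\le e^{o(s)}2^lat_1$. The quantities
$$\tilde M_l=E\Big[\sum_{t>t_1}t^{-1/c}\,1\{[l]\not\subseteq V^{(t)}\}\ \Big|\ \mathcal F_{t_1}\Big]$$
therefore satisfy
$$\tilde M_l\le(1+c+O(1/s))\,\tilde M_{l-1}+e^{o(s)}2^lat_1^\theta.$$
Since $1+c>2$, it follows from (4.1) that
$$\tilde M_s\le e^{o(s)}a(1+c)^st_1^\theta=e^{o(s)}\big(t_0e^{\sigma(\zeta)s}\big)^\theta.$$
As in the proof of Theorem 4.1, Markov's inequality gives $T_\rho\le t_0e^{(\sigma(\zeta)+\varepsilon)s}$ w.h.p. for every $\varepsilon>0$. ∎

*Proof of Corollary 4.4.* We have $t_0\ge\max\{1,K/q\}$. By passing to subsequences, we may assume that the limit $\zeta$ exists. If $\zeta\ge\log2$, use $T_{\rm b}>t_*\ge K/q$. If $\zeta<\log2$, use Theorem 4.3(a) and $\zeta+\sigma(\zeta)\ge\log(1+c_\zeta)>\log2$. The second assertion follows from Theorem 4.3(b). ∎

### A.6 Proof of Theorem 4.2

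A large learning rate helps under the minimal OIP because variables collect few rejections before their first selection. We construct a criterion under which some variable collects at least $t_0$ rejections by time $t_*$ even then.

**The criterion.** Split $\mathcal G=\{m+1,\dots,5m\}$ into $m$ groups of four variables. For a group $\{z,z',v,v'\}$ and a model $S$, let $k=|S\cap\{v,v'\}|$.

If $\ell(S)\ge m$, the score of the group is the number of its members in $S$. If $\ell(S)<m$, its score is $5|S\cap\{z,z'\}|$ plus the following term:

- $k$, if $z\notin S$;
- $-k$, if $z\in S$ and $z'\notin S$;
- $0,-1,1$ for $k=0,1,2$ respectively, if $z,z'\in S$.

On any model space $\mathcal M$ containing $[s]$, define
$$C(S)=20p\,\ell(S)-|S\setminus\mathcal G|+\text{the sum of the group scores}.$$
The first term dominates. So $f_C(V)$ contains $[\ell(V)]$ and no other variable outside $\mathcal G$. If $[m]\subseteq V$, it contains all of $V\cap\mathcal G$. If $[m]\not\subseteq V$, each group obeys the following rule.

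> The variables $z$ and $z'$ are selected whenever included. If $z$ is omitted, so are $v$ and $v'$ selected whenever included. If $z$ is included and $z'$ is omitted, neither $v$ nor $v'$ is selected. If $z$ and $z'$ are both included, then $v$ and $v'$ are selected exactly when both are included.

Thus $f_C$ is well defined, $S^*=[s]$, and (A.4) holds.

**Lemma A.6.** *Suppose that $s^{-1}\log(K/q)\to\zeta>0$. If a group obeys this rule in every iteration, then $P(B_v(t_*)\ge t_*/300)$ is bounded away from zero.*

*Proof.* Put $\nu=\lceil p/q\rceil$. Then $\nu\to\infty$, $\nu=o(t_*)$ and $s(a+b)\le sa\nu=o(\nu)$.

The four first inclusion times are independent and geometric with mean $p/q$. With probability bounded away from zero, those of $v$ and $v'$ lie in $[1,\nu]$, that of $z$ in $(2\nu,3\nu]$, and that of $z'$ in $(4\nu,5\nu]$. We work on this event and discard further events of probability $o(1)$.

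Count the omissions of a variable that occur after its first selection, before its first rejection, and by time $t_*$. The argument for (A.3) bounds their expected number by $b(1+\log t_*)=o(\nu)$. We may therefore assume that this number is $o(\nu)$ for all four variables.

It follows that $A_v(2\nu),A_{v'}(2\nu)\ge\nu-o(\nu)$. Hence $r_v,r_{v'}\ge1/6$ throughout $[2\nu,5\nu]$. By Lemma A.1, each of $v$ and $v'$ is included at least $\nu/6-o(\nu)$ times during $(3\nu,4\nu]$. These inclusions are rejections unless $z$ is omitted. So at time $5\nu$ both probabilities lie in $[1/6,35/36]$.

We show that they stay close to this interval. For $t\ge5\nu$, put $\mu_v=1\{v\in V^{(t+1)}\}/(Z_v(t)+1)$. Then
$$\Delta r_v=\mu_v(r_{v'}-r_v)+\mu_v\big(1\{v'\in V^{(t+1)}\}-r_{v'}\big)+e_v,\tag{A.14}$$
and symmetrically for $v'$. Here $|e_v|\le\mu_v=O(1/\nu)$, and $e_v=0$ unless $z$ or $z'$ is omitted. Thus $\sum_{t<t_*}|e_v|=o(1)$.

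The middle terms in (A.14) are martingale differences. Those with $2^i\le Z_v(t)<2^{i+1}$ have sum of squares at most $2^{-i}$. By Doob's inequality, their partial sums exceed $2^{-i/4}$ in absolute value with probability at most $2^{-i/2}$. Let $W_v(t)$ be the sum of the middle terms from time $t$ to time $t_*-1$. A union bound over $i$ gives $W_v(t)=O(Z_v(t)^{-1/4})$ for all $t\in[5\nu,t_*]$, except with probability $O(\nu^{-1/2})$. The same holds for $v'$.

Now $x_v=r_v+W_v$ satisfies
$$\Delta x_v=\mu_v(x_{v'}-x_v)+\mu_v(W_v-W_{v'})+e_v.$$
The first term cannot enlarge the interval spanned by $x_v$ and $x_{v'}$. After time $5\nu$, the variables $v$ and $v'$ are selected together, apart from $o(\nu)$ iterations. So $|A_v-A_{v'}|=O(\nu)$, while both counts are at least $\nu/2$. As long as $r_v,r_{v'}\ge1/7$, the counts $Z_v$ and $Z_{v'}$ are therefore within a constant factor of each other. Up to the first time this condition fails, the other two terms contribute in total at most
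$$O\Big(\sum_{i\ge\nu/2}i^{-5/4}\Big)+o(1)=o(1).$$
Hence both probabilities remain in $[1/7,36/37]$ until $t_*$. Lemma A.1 gives $Z_v(t_*)\ge t_*/8$, and so $B_v(t_*)\ge t_*/300$. ∎

*Proof of Theorem 4.2.* The upper bound is Theorem 4.1. For the lower bound, pass to subsequences along which $s^{-1}\log\max\{1,K/q\}$ converges. By Proposition A.5 with $\zeta=0$, it suffices to show that $\Sigma_{6m}(t_*)\ge t_0e^{-o(s)}$ w.h.p.

If the limit is zero, this is (A.5). If it is positive, use the uniforms that generate AdaSub to run a copy of each group that always obeys the rule. These $m$ copies are independent. By Lemma A.6, w.h.p. one of them has $B_v(t_*)\ge t_*/300\ge t_0$. On $\{\tau_m>t_*\}$, the copies agree with the actual groups up to time $t_*$. Lemma A.4 completes the proof. ∎

### A.7 Proof of Proposition 5.1

It suffices to show that w.h.p. $C([l])$ is strictly increasing in $l\le s$, and that $C(S)<C([\ell(S)])$ for every model $S\ne[\ell(S)]$. These two facts give $f_C(V)=[\ell(V)]$ for all $V$.

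The population residual of $Y$ given $X_1,\dots,X_l$ is the mean of $\xi_0,\dots,\xi_l$. Hence $(l+1){\rm RSS}_{[l]}\sim\chi^2_{n-1-l}$. By chi-squared concentration and $\sqrt{\lambda/n}=o(1/s)$, w.h.p., for all $1\le l\le s$,
$$n\log\frac{{\rm RSS}_{[l-1]}}{{\rm RSS}_{[l]}}\ge n\Big\{\log(1+1/s)-O\big(\sqrt{\lambda/n}\big)\Big\}>\lambda.$$
This proves the first fact.

For the second, let $\ell(S)=l$ and $|S|=l+k\le d$ with $k\ge1$. The covariates in $S\setminus[l]$ are independent of $(Y,X_1,\dots,X_l)$. By rotational invariance, ${\rm RSS}_S/{\rm RSS}_{[l]}$ has the ${\rm Beta}(\nu/2,k/2)$ distribution, where $\nu=n-1-l-k$.

Its negative logarithm has density proportional to $e^{-\nu x/2}(1-e^{-x})^{k/2-1}$. The ratio of this density to that of $\chi^2_k/(\nu-1)$ is proportional to
$$e^{-x/2}\Big(\frac{1-e^{-x}}x\Big)^{k/2-1}.$$
This is decreasing for $k\ge2$. For $k=1$ it equals $\{x/(e^x-1)\}^{1/2}$, which is also decreasing. So the negative logarithm is stochastically at most $\chi^2_k/(\nu-1)$.

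Eventually $\lambda(\nu-1)/n\ge\lambda-2$, and the Chernoff bound gives
$$P\big(C(S)\ge C([l])\big)\le P\big(\chi^2_k\ge k(\lambda-2)\big)\le(e^3\lambda/n)^{k/2}p^{-k}.$$
For each $k$ there are at most $(s+1)p^k$ such models. The total probability is $O(s\sqrt{\lambda/n})=o(1)$. ∎
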